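# A single wrong label can cure robust overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations show that flipping training labels can lower the robust risk of unregularized adversarial logistic regression, and the gain has been attributed to the loss of interpolation. We ask how many wrong labels it takes. We find two sharp thresholds of different orders, one at which interpolation stops and one at which the ground truth is recovered exactly. Well between them, the risk is asymptotically that of the noiseless interpolator. For consistent perturbations of fixed radius, a single flipped label gives exact recovery. With correlated features, flipped labels can give zero robust risk while every ridge penalty and every stopping time on the clean labels is nearly as bad as random guessing.

## 1 Introduction

Label noise is usually counted among the causes of adversarial vulnerability, because a model that fits wrong labels moves its decision boundary close to the data [10, 12]. Clean labels do not remove the problem. Donhauser et al. [1] show that *robust overfitting* [11] occurs for linear classifiers on noiseless Gaussian data, where the robust max-$\ell_2$-margin interpolator is less robust than a ridge estimator.

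Section 4.4 of [1] reports a stranger effect: flipping some of the correct labels *improves* the unregularized estimator. The explanation offered is that the flips make interpolation infeasible, and in those experiments a tuned ridge penalty still does better. Injected label noise also reduces robust overfitting in neural networks [18]. These observations suggest that wrong labels are a crude substitute for regularization, which starts to work once the data can no longer be fitted.

We test this picture by asking *how many* labels must be flipped. For $n$ samples in dimension $d$ and $\ell_\infty$-attacks of radius $\epsilon$, the answer depends on a scale $k$ defined by $k\epsilon^2=2\log(d/k)$.

- Interpolation stops at $\frac{2\pi}{3}k^3/n^2$ flips. Up to this point the flips hurt, by a factor that grows to $9/4$.
- Exact recovery starts at about $0.835\log^2(d)/(n\epsilon^4)$ flips. This number has order $k^2/n$ and can be less than one.
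- Well between the thresholds, the estimator does not interpolate, yet to first order it has the risk of the noiseless interpolator.
- With correlated features, flipped labels can succeed where all ridge penalties and stopping times fail on the clean labels.

Section 2 introduces the setting. Section 3 derives the thresholds in the model of [1], and Section 4 treats correlated features. The proofs are in the appendices.

## 2 Risk minimization framework

### 2.1 Problem setting

The features $x_1,\dots,x_n\sim\mathcal N(0,\Sigma)$ are independent, and the ground truth satisfies $\theta^{\star\top}\Sigma\theta^\star=1$. The correct labels are $\operatorname{sgn}\langle\theta^\star,x_i\rangle$. Before training, we flip the labels in a set $\mathcal F$ of $m$ indices chosen independently of the data. We write $y_i$ for the resulting labels and $Y_i=y_i\langle\theta^\star,x_i\rangle$.

Limits are taken as $n\to\infty$, and limits of random quantities are in probability. "W.h.p." means with probability tending to one. Throughout, $c=\sqrt{2/\pi}$, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

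### 2.2 Standard and robust risk

As in [1], the *inconsistent* perturbation set is $\{\delta:\|\delta\|_\infty\le\epsilon\}$. The *consistent* set also requires $\langle\delta,\theta^\star\rangle=0$. For a fresh sample $x$ with correct label $y$, define

$$
\mathrm{SR}(\theta)=\mathbb P\big(y\langle\theta,x\rangle\le0\big),\qquad
\mathrm{AR}(\theta)=\mathbb P\Big(\min_{\delta\text{ consistent}}y\langle\theta,x+\delta\rangle\le0\Big).
$$

The standard risk is $1/\pi$ times the angle between $\Sigma^{1/2}\theta$ and $\Sigma^{1/2}\theta^\star$. We have $\mathrm{SR}\le\mathrm{AR}$, and $\mathrm{AR}(\theta)=0$ exactly when $\theta$ is a positive multiple of $\theta^\star$.

## 3 Flipped labels with isotropic features

### 3.1 Interpolating and non-interpolating estimator

Let $\mathcal U$ be the perturbation set used for training, consistent or inconsistent. The robust margins and the training loss are

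$$
M_i(\theta)=\min_{\delta\in\mathcal U}y_i\langle\theta,x_i+\delta\rangle,\qquad
\mathcal L(\theta)=\sum_{i=1}^n\ell(M_i(\theta)),\qquad \ell(s)=\log(1+e^{-s}).
$$

We write $\psi(s)=-\ell'(s)=1/(1+e^s)$. The data are *robustly separable* if some $\theta$ has $M_i(\theta)\ge1$ for all $i$. In that case the unregularized estimator $\hat\theta^{(m)}$ is the vector of least $\ell_2$-norm with this property. Otherwise it is any minimizer of $\mathcal L$, which exists almost surely (Appendix A).

### 3.2 Two thresholds for the number of flips

In this section $\Sigma=I_d$ and $\theta^\star=e_1$. With $k$ the solution of $k\epsilon^2=2\log(d/k)$, set

$$
m_{\rm sep}=\frac{2\pi}{3}\frac{k^3}{n^2},\qquad
m_{\rm rec}=\frac{\pi^3(\log2-\frac12)^2}{6\log^42}\cdot\frac{\log^2d}{n\epsilon^4}.
$$

**Theorem 3.1.** *Let $d\to\infty$ and $1\le m=o(n)$. Train with consistent perturbations, or with inconsistent ones if $n\epsilon^2=o(m)$.*

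*(a) Suppose $m\to\infty$. Then $\mathbb P(\mathrm{AR}(\hat\theta^{(m)})=0)$ tends to $1$ if $\liminf m/m_{\rm rec}>1$, and to $0$ if $\limsup m/m_{\rm rec}<1$.*

*(b) For fixed $m$,*

$$
\mathbb P\big(\mathrm{AR}(\hat\theta^{(m)})=0\big)=\mathbb P\big(|Z_1|+\dots+|Z_m|>c\,m_{\rm rec}\big)+o(1).
$$

The next theorem describes what happens with fewer flips.

**Theorem 3.2.** *Assume $d\ge n$, $k=o(n)$, $m=o(n)$, and $n^{-1/2+c_0}\le\epsilon\le1$ for a fixed $c_0>0$. Train with consistent perturbations, or with inconsistent ones if $\epsilon=o(k/n)$.*

*(a) Let $m/m_{\rm sep}\to\nu\in[0,1)$, with $m\to\infty$ if $\nu>0$. Then the data are robustly separable w.h.p., and*

$$
\frac nk\,\mathrm{AR}(\hat\theta^{(m)})\to\frac{\tau_*^2}{2},\qquad\text{where }\tau_*\in[\tfrac43,2)\text{ solves }3\tau_*^4-4\tau_*^3=16\nu .
$$

*(b) W.h.p. the data are not robustly separable if $m/m_{\rm sep}\to\infty$, or if $m\to\infty$ and $\liminf m/m_{\rm sep}>1$.*

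*(c) If $m/m_{\rm sep}\to\infty$ and $m/m_{\rm rec}\to0$, then $\frac nk\mathrm{AR}(\hat\theta^{(m)})\to\frac89$.*

Under these assumptions $k\asymp\log(d)/\epsilon^2$, so $m_{\rm rec}/m_{\rm sep}\asymp n/k\to\infty$. The two theorems give the following picture.

| Number of flips | Interpolation | Robust risk in units of $k/n$ |
|---|---|---|
| $m=0$ | yes | $8/9$ |
| $m\sim\nu m_{\rm sep}$, $0<\nu<1$ | yes | rises from $8/9$ to $2$ |
| $m_{\rm sep}\ll m\ll m_{\rm rec}$ | no | $8/9$ again |
| above $m_{\rm rec}$ | no | exactly $0$ |

For example, take consistent perturbations of fixed radius $\epsilon \le 1$, with $d\ge n$ and $\log d=o(\sqrt n)$. The clean labels give robust risk $(\frac{16}{9}+o_P(1))\log(d)/(n\epsilon^2)$. Since $m_{\rm rec}\to0$, **flipping one arbitrary label makes the risk exactly zero w.h.p.**

Consistent perturbations depend on $\theta^\star$, but all four regimes also occur in ordinary adversarial training. For $d=n^2$ and $\epsilon=n^{-2/5}$, the thresholds are $n^{2/5}$ and $n^{3/5}$ up to logarithmic factors.

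### 3.3 Intuitive explanation and discussion

The irrelevant coordinates can add any vector $v$ to the training scores. The attack then lowers every margin by about $\|v\|_2/\sqrt k$ (Lemmas A.1 and A.2). Let $u_i=\psi(M_i)$ be the weight of sample $i$ in the gradient. A small step in the direction $v=u$ gains $\|u\|_2^2$ and loses $\|u\|_1\|u\|_2/\sqrt k$. Memorization therefore pays when the effective sample size

$$
N=\|u\|_1^2/\|u\|_2^2
$$

is below $k$. On clean data the norm of the estimator diverges and the weights concentrate near the decision boundary, so this eventually happens.

Fitting $m$ wrong labels costs normalized margin $\sqrt{m/k}$, while the available margin has order $k/n$. This gives $m_{\rm sep}$. Well beyond it, the flipped samples are left misclassified and add a loss of about $cma$ at $\theta=a\theta^\star$. The clean samples contribute a loss of order $n/a$. Balancing the two gives $a\asymp\sqrt{n/m}$ and $N\asymp\sqrt{nm}$. One wrong label thus keeps about $\sqrt n$ correct samples active, and memorization ends when $\sqrt{nm}$ reaches order $k$.

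In the experiment of [1], $k/n\approx0.54$. The two scales are then comparable, which makes their effects hard to tell apart.

## 4 Flipped labels versus regularization with correlated features

### 4.1 Regularized and early-stopped estimators

Now let $\Sigma=\operatorname{diag}(\Sigma_0,I_{d-q})$ and $\theta^\star=(\beta^\star,0)$. The matrix $\Sigma_0\succ0$ and the vector $\beta^\star\in\mathbb R^q$ are fixed. Training may use either perturbation set. We assume

$$
d/n\to\infty,\qquad \log d=o(n),\qquad k/n\to\rho\in(0,1),
$$

so that $\epsilon^2\sim2\log(d/n)/(\rho n)\to0$.

The competitors are trained on the *clean* labels. For $\lambda>0$, let $\hat\theta_\lambda$ minimize $\mathcal L(\theta)+\lambda\|\theta\|_2^2$, and put $\hat\theta_0=\hat\theta^{(0)}$. Let $\mathcal P$ contain all these estimators, together with every point reached at a positive time by the subgradient flow of this objective from zero, for every $\lambda\ge0$.

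### 4.2 Wrong labels can beat every ridge penalty

For $p\in(0,\frac12)$, let $Y$ equal $-|Z|$ with probability $p$ and $|Z|$ otherwise. Let $a_p>0$ minimize $\mathbb E\,\ell(aY)$, and define

$$
\phi(p)=\frac{(\mathbb E\,\psi(a_pY))^2}{\mathbb E\,\psi(a_pY)^2}.
$$

Stationarity reads $\mathbb E[|Z|\psi(a_p|Z|)]=cp$. Hence $a_p\to0$ and $\phi(p)\to1$ as $p\to\frac12$.

**Theorem 4.1.** *Let $m/n\to p\in(0,\frac12)$.*

*(a) If $\phi(p)>\rho$, then $\mathrm{AR}(\hat\theta^{(m)})\to0$.*

*(b) If $\phi(p)<\rho$, there is $\xi>0$ such that $\mathrm{AR}(\hat\theta^{(m)})\ge\xi$ w.h.p.*

*(c) If $\theta^\star=e_1$, $\max_{j>1}|\Sigma_{j1}|<1$ and $\liminf\phi(p)n\epsilon^2/(2\log d)>1$, then $\mathrm{AR}(\hat\theta^{(m)})=0$ w.h.p.*

Some flip rate therefore works for every $\rho<1$, and the criterion does not depend on $\Sigma_0$ or $\beta^\star$. Regularization on the clean labels has no such guarantee.

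**Theorem 4.2.** *(a) Suppose $\beta^\star$ is not an eigenvector of $\Sigma_0$. For every $\rho\in(0,1)$ there is $\xi>0$ such that $\inf_{\lambda\ge0}\mathrm{AR}(\hat\theta_\lambda)\ge\xi$ w.h.p.*

*(b) For every $\xi>0$ and all $\rho$ close enough to $1$, w.h.p.*

$$
\sup_{\theta\in\mathcal P}|\mathrm{SR}(\theta)-\mathrm{SR}(\Sigma\theta^\star)|\le\xi .
$$

**Corollary 4.3.** *For every $\xi>0$ there are a model with unit-variance features and $d$ polynomial in $n$, and a flip rate $p$, such that w.h.p.*

$$
\mathrm{AR}(\hat\theta^{(\lfloor pn\rfloor)})=0\qquad\text{and}\qquad\inf_{\theta\in\mathcal P}\mathrm{SR}(\theta)\ge\tfrac12-\xi .
$$

*Proof.* Take $\theta^\star=e_1$ and $q\ge3$. Give features $2,\dots,q$ correlation $\frac12$ with each other and $(q-1)^{-1/2}$ with feature $1$. Then $\Sigma_0\succ0$, and $\mathrm{SR}(\Sigma\theta^\star)=\frac1\pi\arccos\big(2/\sqrt{3+q/2}\big)$. This exceeds $\frac12-\frac\xi2$ for large $q$. Choose $\rho$ by Theorem 4.2(b) with tolerance $\xi/2$, and choose $p$ with $\phi(p)>\rho$. Finally take $d=n^j$ with $\phi(p)(1-1/j)>\rho$ and apply Theorem 4.1(c). ∎

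### 4.3 Intuitive explanation and discussion

Both remedies keep the scores bounded, which keeps $N$ above $k$. Ridge regularization does so in the Euclidean norm, and this tilts the estimator towards $\Sigma\theta^\star$. A large penalty leaves a bias, while a small one allows memorization. Flipped labels penalize the scores themselves, so they adapt to $\Sigma$ and cause no tilt.

In the model of Section 3 there is no tilt. The probability of exact recovery there increases with $N$ (Lemma B.1), and $\lambda\to\infty$ approaches the largest possible value $N=n$. This agrees with the superiority of ridge regularization observed in [1].

Our comparison concerns ridge penalties and early stopping at the same training radius. It does not exclude other remedies, such as an $\ell_1$-penalty or a larger radius.

## 5 Related work

**Label noise as a regularizer.** The closest theorem is due to Lee and Barber [7]. They show that random flips act in expectation as a penalty on the scores, an idea that Sections 3.3 and 4.3 build on. They bound the excess surrogate risk from above when the expected number of flips is at least of order $d\log n$. They ask about the 0-1 risk and about $d\gg n$, and our results answer both questions for adversarial training. The methods in [4, 18] redraw the flips during training, whereas ours are drawn once. For such fresh noise, [4] proves a gain in standard risk over plain gradient descent.

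**Theory for robust linear classifiers.** Exact asymptotics for $d\asymp n$ and $\epsilon\asymp d^{-1/2}$ appear in [1, 5, 15], and [1] indicates how its scalar optimization problems extend to a constant flip rate. The thresholds of Section 3 involve $o(n)$ flips and larger radii, so they lie outside this scaling. Stojanovic et al. [13] obtain sharp rates for the max-$\ell_1$-margin classifier and identify overfitting to samples near the boundary as its weakness. The case $m=0$ of Theorem 3.2 has the same mechanism.

**Proof techniques.** We use Gordon's comparison theorem [3, 14] and a primal-dual witness in the style of [16]. Lemma A.1 is a form of the quotient property of Gaussian matrices [2, 17]. That a misspecified loss preserves the direction of $\theta^\star$ under Gaussian design is classical [8]. Appendix E adapts the perceptron argument [9], and $N$ is Kish's effective sample size [6].

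## 6 Conclusion and future work

Wrong labels improve adversarial training when they spread the gradient over enough correct samples. Preventing interpolation is not sufficient for this. When the flips work, they can recover the ground truth exactly and outperform all ridge penalties and stopping times.

**Future work.** We have not computed the risk in two transition windows, $m\asymp m_{\rm sep}$ above the first threshold and $m\asymp m_{\rm rec}$ below the second. Our lower bound for early stopping needs $\rho$ close to one, although the bound for ridge does not. Non-Gaussian features also remain open.

## A Preliminaries

We put $\iota=0$ for consistent training and $\iota=1$ for inconsistent training. Constants $C$ may change from line to line.

**Existence of the estimator.** Let $K=\operatorname{conv}\{y_ix_i\}+\mathcal U$, so that $\min_iM_i(\theta)=\min_{v\in K}\langle v,\theta\rangle$. If $0\notin K$, the data are robustly separable. If $0$ is interior to $K$, then $\mathcal L$ is coercive. The event $0\in\partial K$ is null by Fubini's theorem: the vectors $y_ix_i$ have a joint density, and the common translations that put $0$ on $\partial K$ have Lebesgue measure zero.

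**Samples near the boundary.** Let $m=o(n)$, $r\to0$ and $nr\to\infty$. For bounded integrable $f$,

$$
\frac1{cnr}\sum_{i\notin\mathcal F}f(Y_i/r)\to\int_0^\infty f(s)\,ds. \tag{1}
$$

Indeed, $Y_i/r$ has density $cre^{-r^2s^2/2}$ on $[0,\infty)$. The mean converges by dominated convergence, and the variance is $O(1/(nr))$.

**Gaussian comparison.** Let the matrix $G$ and the vectors $g,h$ have independent standard normal entries. For $w,u$ ranging over compact sets, continuous $\Psi$ and real $x$, Gordon's theorem [14, Theorem 3] states that

$$
\mathbb P\Big(\min_w\max_u\,\langle u,Gw\rangle+\Psi(w,u)<x\Big)\le2\,\mathbb P\Big(\min_w\max_u\,\|u\|_2\langle g,w\rangle+\|w\|_2\langle h,u\rangle+\Psi(w,u)\le x\Big).
$$

For the next three lemmas, $G$ has $n$ rows and $d-O(1)$ columns, $k\to\infty$ and $d/k\to\infty$. Put $t=\sqrt{2\log(d/k)}=\epsilon\sqrt k$ and $b=\epsilon\|w\|_1$. Since $\mathbb E(|Z|-t)_+^2\le Ce^{-t^2/2}/t^3$,

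$$
\max_{\|w\|_2=1}\big(\langle g,w\rangle-t\|w\|_1\big)\le\|(|g|-t)_+\|_2=o_P(\sqrt k), \tag{2}
$$

and the bound also holds in expectation. We apply the lemmas conditionally on variables independent of $G$.

**Lemma A.1.** *Let $I$ be a set of rows with $|I|\ge k$ and $\log(d/|I|)\sim\log(d/k)$. W.h.p., every $v\in\mathbb R^I$ can be written as $G_Iw$ with*

$$
b\le(1+o(1))\|v\|_2/\sqrt k,\qquad\|w\|_2\le o(1)\,\|v\|_2/\sqrt k .
$$

*Proof.* Let $j=\lceil|I|/t\rceil$ and $K=\{w:\|w\|_1\le1,\ \|w\|_\infty\le1/j\}$. On $K$ we have $\|w\|_2\le j^{-1/2}$. Apply Gordon's theorem to $\min_{\|u\|_2=1}\max_{w\in K}\langle w,G_I^\top u\rangle$. The auxiliary value is at least $|g|_{(j)}-\|h\|_2/\sqrt j$, where $|g|_{(j)}$ is the $j$-th largest absolute entry of $g$.

The second term is $O_P(\sqrt t)$. For fixed $\delta\in(0,1)$, the number of entries of $|g|$ above $(1-\delta)t$ is binomial with mean $|I|e^{(1-(1-\delta)^2+o(1))t^2/2}\gg j$. Hence the auxiliary value is at least $(1-o_P(1))t$. It follows that w.h.p. the convex set $G_IK$ contains the centered Euclidean ball of radius $(1-o(1))t$. Rescaling gives the bound on $b$, together with $\|w\|_2\le2\|v\|_2/\sqrt{t|I|}$. ∎

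**Lemma A.2.** *Let $u\in\mathbb R^n$ and $I\subset[n]$ satisfy $\|u\|_2^2=O(k)$ and $|I|\asymp k$, and fix $\delta>0$. W.h.p., for every $w$ there is $u'$, equal to $u$ outside $I$ and with $\|u'-u\|_\infty\le\delta$, such that*

$$
\langle u',Gw\rangle\le b\sqrt k\,\|u'\|_2-\tfrac12\delta|I|\,\|w\|_2 .
$$

*Proof.* Apply Gordon's theorem to $\min_{\|w\|_2=1}\max_{u'}\big[t\|u'\|_2\|w\|_1-\langle u',Gw\rangle\big]$. In the auxiliary problem, take $u'_i=u_i+\delta\operatorname{sgn}h_i$ on $I$. By (2), the value is at least

$$
\langle h,u\rangle+\delta\sum_{i\in I}|h_i|-\|u'\|_2\,o_P(\sqrt k)=(c+o_P(1))\,\delta|I| .
$$

Since $c>\frac12$, the claim follows by homogeneity in $w$. ∎

**Lemma A.3.** *If $k\le n$, then w.h.p. $\|Gw\|_2\le\sqrt n\,(b+2\|w\|_2)$ for all $w$.*

*Proof.* By the Sudakov–Fernique inequality and (2), the maximum of $\langle u,Gw\rangle-t\|w\|_1$ over unit vectors $u,w$ has mean at most $\sqrt n+o(\sqrt k)$. It is a 1-Lipschitz function of $G$, so Gaussian concentration applies. ∎

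## B Proof of Theorem 3.1

**Lemma B.1.** *Let $\theta^\star=e_1$, $\Sigma\succ0$ and $m\ge1$. Suppose $a\mapsto\mathcal L(ae_1)$ has a minimizer $\hat a>0$. Define*

$$
u_i=\psi\big(\hat a(Y_i-\iota\epsilon)\big),\qquad N=\frac{\|u\|_1^2}{\|u\|_2^2},\qquad W=\frac{\sum_iu_iy_ix_{i,-1}}{\epsilon\|u\|_1},
$$

*where the index $-1$ drops the first coordinate. Given $Y_1,\dots,Y_n$, the vector $W$ is Gaussian with mean $\iota\Sigma_{-1,1}$ and covariance $(\Sigma_{-1,-1}-\Sigma_{-1,1}\Sigma_{1,-1})/(\epsilon^2N)$. Almost surely, $\mathrm{AR}(\hat\theta^{(m)})=0$ if and only if $\|W\|_\infty<1$.*

*Proof.* Stationarity gives $\sum_iu_i(Y_i-\iota\epsilon)=0$. The vectors $y_ix_{i,-1}-Y_i\Sigma_{-1,1}$ are centered Gaussian and independent of the $Y_i$, which gives the law of $W$. By convexity of $\ell$ and stationarity,

$$
\mathcal L(a,w)-\mathcal L(\hat a,0)\ge\epsilon\|u\|_1\big(\|w\|_1-\langle W,w\rangle\big).
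$$

If $\|W\|_\infty<1$, the minimum of $\mathcal L$ is attained, so the data are not robustly separable. Every minimizer has $w=0$, and then $a=\hat a$ by strict convexity near $\hat a$.

If $\|W\|_\infty>1$, some coordinate of $w$ gives a descent direction at $(\hat a,0)$. No multiple of $e_1$ then minimizes $\mathcal L$. No positive multiple separates the data either, because $m\ge1$. ∎

**Step 1: Characterizing $\hat a$.** Condition on $F=\sum_{i\in\mathcal F}|Y_i|$. Both $F/m$ and $m/F$ are $O_P(1)$. Put $a_0=\sqrt{cn/F}$. Then $a_0\to\infty$, $n/a_0\to\infty$ and $\iota\epsilon a_0\to0$. Since $|(\log\psi)'|\le1$, the shift by $\iota\epsilon$ changes all weights by a factor $1+o_P(1)$ when $a=O(a_0)$.

Fix $x>0$ and let $a=xa_0$. Apply (1) with $r=1/a_0$, and use $\int_0^\infty s\psi(s)\,ds=\pi^2/12$. The clean samples contribute $F(\pi^2/(12x^2)+o_P(1))$ to $-\partial_a\mathcal L(ae_1)$. The flipped samples contribute $-F(1+o_P(1))$, because $\sum_{\mathcal F}|Y_i|e^{-a|Y_i|}\le m/a$ and $\iota\epsilon\to0$. By convexity, $\hat a/a_0\to\pi/\sqrt{12}$.

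**Step 2: Characterizing $N$.** We have $\int_0^\infty\psi=\log2$ and $\int_0^\infty\psi^2=\log2-\frac12$. The flipped samples add at most $m=o_P(n/a_0)$ to $\|u\|_1$ and $\|u\|_2^2$. By (1) and monotonicity of $\psi$,

$$
N=(1+o_P(1))\frac{\log^22}{\log2-\frac12}\cdot\frac{cn}{\hat a},\qquad\text{so}\qquad\frac{\epsilon^2N}{2\log d}=(1+o_P(1))\sqrt{\frac F{c\,m_{\rm rec}}} .
$$

For $\Sigma=I_d$, the vector $\epsilon\sqrt N\,W$ is standard normal. Its squared maximum norm is $(1+o_P(1))\,2\log d$, and hence

$$
\|W\|_\infty^4=(1+o_P(1))\,c\,m_{\rm rec}/F .
$$

If $m\to\infty$, then $F/m\to c$, which proves (a). For fixed $m$, the variable $\log F$ has a fixed continuous law, which proves (b). ∎

## C Proof of Theorem 3.2

The assumptions give $k\to\infty$ and $d/k\ge d^{2c_0}/(2\log d)$. Thus $k\asymp\log(d)/\epsilon^2$ and $m_{\rm rec}\asymp k^2/n$. Write $\theta=(a,w)$ and put

$$
r=\frac k{cn},\qquad s_i=\frac{Y_i}r,\qquad\alpha=ra,\qquad\mu_n=\frac1k\sum_{i\in\mathcal F}s_i^2=\frac4{3m_{\rm sep}}\sum_{i\in\mathcal F}Y_i^2 .
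$$

The rows $g_i=y_ix_{i,-1}$ form a standard Gaussian matrix $G$ independent of $s$, and

$$
M_i=\alpha s_i+\langle g_i,w\rangle-b-\iota(\epsilon/r)|\alpha|,\qquad\text{with }\iota\epsilon/r\to0 .
$$

Steps 1–3 concern a set $J$ of samples and a number $\mu$. For part (a), take $J=[n]$ and $\mu=4\nu/3$, in which case $\mu_n\to\mu$ and $m/k\to0$. For part (c), take $J=[n]\setminus\mathcal F$ and $\mu=0$.

For $\tau>0$, define $u^\tau_i=(\tau-s_i)_+\mathbf 1\{i\in J\}$ and $B(\tau)=\sqrt{\tau^3/3+\mu}$. By (1) and the bound $\frac1k\sum_{\mathcal F}|s_i|\le\sqrt{m\mu_n/k}$,

$$
\frac{\|u^\tau\|_1}k\to\frac{\tau^2}2,\qquad\frac{\|u^\tau\|_2}{\sqrt k}\to B(\tau),\qquad\frac{\langle u^\tau,s\rangle}k\to\frac{\tau^3}6-\mu . \tag{3}
$$

The function $B(\tau)-\tau^2/2$ has a unique positive zero $\tau_*\in[\frac43,2)$ and is negative to its right. Put $B_*=\tau_*^2/2$ and $\Gamma=\tau_*-B_*>0$. Then $\tau_*^3/6-\mu=B_*\Gamma$.

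**Step 1: A vector with large margin.** Let $I=\{i\in J:s_i\le\log k\}$. Then $|I|=O_P(k\log k)$, and $|I|\ge k$ w.h.p. Lemma A.1 gives $w$, depending only on $s$ and $G_I$, with

$$
G_Iw=u^{\tau_*}_I,\qquad b\le B_*+o_P(1),\qquad\|w\|_2=o_P(1).
$$

The other rows are independent of $w$. The probability that $\langle g_i,w\rangle<-s_i/2$ for some $i\in J\setminus I$ is therefore at most $o(1)+k\int_{\log k}^\infty e^{-s^2/8}ds\to0$. With $\alpha=1$, we obtain

$$
M_i\ge\max(\tau_*,s_i/2)-B_*-o_P(1)\quad\text{uniformly in }i\in J .
$$

Rescaling gives a vector $\theta^\circ$ with $\alpha=1/\Gamma+o_P(1)$, $\|w\|_2=o_P(1)$ and $M_i\ge1$ on $J$. When $\mu=0$, we have $\Gamma=4/9$ and also $M_i\ge s_i-3$ on $J$.

**Step 2: Constraints on all vectors with large margin.** Fix $\tau$ and $\delta<\tau/2$. Apply Lemma A.2 to $u^\tau$, now with $I=\{i:0\le s_i\le\tau/2\}$. W.h.p., every $\theta$ admits $u'\ge0$ with

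$$
\sum_iu_i'(M_i-1)\le\alpha\langle u',s\rangle+b\sqrt k\|u'\|_2-(1+b)\|u'\|_1-\tfrac12\delta|I|\|w\|_2 . \tag{4}
$$

Call a random $\theta$ *nearly feasible* if $M_i\ge1$ on $J\cap\mathcal F$ and

$$
\sum_{i\notin\mathcal F,\ s_i\le\tau}(1-M_i)_+=o_P(k)\quad\text{for every }\tau.
$$

For such $\theta$, the left side of (4) is at least $-o_P(k)$. Drop the last term and replace $u'$ by $u^\tau$, at a cost of at most $C\delta k(1+|\alpha|+b)$. Since $\delta$ is arbitrary, (3) gives

$$
E(\tau):=\alpha\Big(\frac{\tau^3}6-\mu\Big)+b\Big(B(\tau)-\frac{\tau^2}2\Big)-\frac{\tau^2}2\ge-o_P(1)(1+|\alpha|+b). \tag{5}
$$

**Step 3: Characterizing the risk.** We claim that every nearly feasible $\theta$ with $\alpha\le1/\Gamma+o_P(1)(1+b)$ satisfies $\frac nk\mathrm{AR}(\theta)\to B_*$.

For $\tau>\tau_*$, the coefficient of $\alpha$ in (5) is positive and that of $b$ is negative. Hence $\alpha>0$ and $b\le C\alpha$ w.h.p., and the hypothesis makes both bounded. Taking $\tau=\tau_*$ then gives $\alpha\to1/\Gamma$.

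Every subsequence has a further subsequence along which these statements hold almost surely, with (5) for all rational $\tau$. At any limit point of $(\alpha,b)$ we then have $E\ge0$ and $E(\tau_*)=0$. Therefore

$$
0=E'(\tau_*)=B_*/\Gamma-b(\tau_*-1)-\tau_*=(\tau_*-1)(B_*/\Gamma-b).
$$

So $b\to B_*/\Gamma$ and $1+b\to\tau_*/\Gamma$.

Insert these limits into (4), with $u=u^{\tau_*}$ and $\delta$ fixed. Since $u_i=\tau_*-s_i$ on the support of $u'$,

$$
\tfrac12\delta|I|\|w\|_2\le\frac{\|u\|_2\|u'\|_2-\langle u,u'\rangle}\Gamma+o_P(k)\le\frac{\|u-u'\|_2^2}{2\Gamma}+o_P(k)\le\frac{\delta^2|I|}{2\Gamma}+o_P(k).
$$

As $\delta$ is arbitrary, $\|w\|_2\to0$. The claim follows from

$$
\mathrm{AR}(\theta)=\mathbb E_Z\operatorname{erf}\Big(\frac{r(b-\|w\|_2Z)_+}{\sqrt2\,\alpha}\Big)=cr\,(B_*+o_P(1)).
$$

**Step 4: Proof of (a).** By Step 1, the data are robustly separable w.h.p. The interpolator is nearly feasible, and it satisfies $\alpha\le r\|\theta^\circ\|_2=1/\Gamma+o_P(1)$. Step 3 applies.

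**Step 5: Proof of (b).** Here $\mu_n\ge\mu$ w.h.p. for some fixed $\mu>\frac43$. Use the weights $(\tau-s_i)_+$ on the clean samples and $\mu|s_i|/\mu_n$ on the flipped ones. The third limit in (3) still holds, the first holds as a lower bound, and the second holds as an upper bound. Thus (5) holds uniformly over all $\theta$ with $\min_iM_i\ge1$.

At $\tau_0=(6\mu)^{1/3}>2$, the coefficient of $\alpha$ in (5) changes sign. The coefficient of $b$ is negative there, because $B(\tau_0)^2=\tau_0^3/2<\tau_0^4/4$. A fixed $\tau$ slightly below $\tau_0$ therefore excludes $\alpha\ge0$, and one slightly above excludes $\alpha<0$.

**Step 6: Proof of (c).** By (b), $\hat\theta^{(m)}$ minimizes $\mathcal L$ w.h.p. Put $\eta=\frac1k\sum_{\mathcal F}|s_i|$ and $\Lambda=\log(1/\eta)$. In probability, $\eta\asymp m/(kr)\asymp m/m_{\rm rec}\to0$, and $m=o_P(\eta k)$.

We first evaluate the loss at $\Lambda\theta^\circ$. By Step 1 and (1), the clean samples contribute at most $\eta\sum_{i\notin\mathcal F}e^{-(s_i-4)_+}=O_P(\eta k)$. The flipped rows of $G$ are independent of the direction of $\theta^\circ$, and $\ell(x)\le1+|x|$. The flipped samples thus contribute at most $\Lambda((\frac94+o_P(1))\eta k+O_P(m))$. Hence

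$$
\min\mathcal L\le(\tfrac94+o_P(1))\,\Lambda\eta k . \tag{6}
$$

Now let $\alpha,w,b,M_i$ refer to $\theta=\hat\theta^{(m)}/\Lambda$. Using $\ell(x)\ge-x$ on the flipped samples gives

$$
\min\mathcal L\ge\Lambda\Big(\alpha\eta k-\frac b\epsilon\Big\|\sum_{i\in\mathcal F}g_i\Big\|_\infty\Big)\ge\Lambda\big(\alpha\eta k-b\,O_P(\sqrt{mk})\big).
$$

Since $\sqrt{mk}/(\eta k)=O_P(\sqrt{m_{\rm sep}/m})\to0$, comparison with (6) yields $\alpha\le\frac94+o_P(1)(1+b)$.

For fixed $\delta\in(0,1)$, the tangent to $\ell$ at $\Lambda(1-\delta)$ gives

$$
\ell(\Lambda M)\ge\tfrac12\eta^{1-\delta}\Lambda(1-\delta-M)_+ .
$$

By (6), $\sum_i(1-\delta-M_i)_+=O_P(\eta^\delta k)=o_P(k)$. Only $O_P(k)$ clean samples have $s_i\le\tau$, and $\delta$ is arbitrary, so $\theta$ is nearly feasible. Step 3 with $B_*=\frac89$ completes the proof. ∎

## D Proof of Theorem 4.1

Write $\theta=(\beta,w)$ and $y_ix_i=(A_i,g_i)$, with $\beta,A_i\in\mathbb R^q$. The rows $g_i$ form a standard Gaussian matrix independent of the $A_i$. The margins are

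$$
M_i=\langle A_i,\beta\rangle+\langle g_i,w\rangle-b-\epsilon\,\omega(\beta),
$$

where $\omega$ is a seminorm bounded by $\|\cdot\|_1$.

Empirical averages over the $A_i$ converge to expectations over $A=Y\Sigma_0\beta^\star+\zeta$. Here $\zeta$ is centered Gaussian, independent of $Y$ and orthogonal to $\beta^\star$. The function $L(\beta)=\mathbb E\,\ell(\langle A,\beta\rangle)$ has a positive definite Hessian, and its gradient vanishes at $\beta_p=a_p\beta^\star$.

We also use the following consequence of a small risk. If $\mathrm{AR}(\theta)\le\xi\le\frac14$, then $a=\theta^\top\Sigma\theta^\star$ is positive and

$$
\|\theta-a\theta^\star\|_2+b\le C\xi a . \tag{7}
$$

The first term is bounded by the angle formula for $\mathrm{SR}$. The second is bounded using $\mathrm{AR}(\theta)\ge\mathbb P(|\langle x,\theta\rangle|\le b)$.

**Step 1: A lower bound on the loss.** Fix $\beta'$ and $\delta\le\frac18$. Put $u_i=\psi(\langle A_i,\beta'\rangle)$ and $I=\{i:|\langle A_i,\beta'\rangle|\le1\}$. With $H$ the binary entropy, $\ell(s)\ge H(v)-vs$ for all $v\in[0,1]$, with equality at $v=\psi(s)$. Also $|H''|\le10$ on $[\frac18,\frac78]$. By Lemma A.2, w.h.p. every $\theta$ admits $u'$ with

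$$
\begin{aligned}
\mathcal L(\theta)\ge{}&\sum_i\ell(\langle A_i,\beta'\rangle)-\sum_iu_i'\langle A_i,\beta-\beta'\rangle\\
&+b\big(\|u'\|_1-\sqrt k\|u'\|_2\big)+\delta|I|\big(\tfrac12\|w\|_2-5\delta\big).
\end{aligned} \tag{8}
$$

Define $e(\beta')=\mathbb E\psi(\langle A,\beta'\rangle)-\sqrt{\rho\,\mathbb E\psi(\langle A,\beta'\rangle)^2}\ge-1$. Since $\delta$ is arbitrary, uniformly in $\theta$,

$$
\tfrac1n\mathcal L(\theta)\ge L(\beta')+\langle\nabla L(\beta'),\beta-\beta'\rangle+e(\beta')b-o_P(1)(1+\|\beta\|_2+b).
$$

For small $\kappa>0$, the inverse function theorem gives $2q$ points $\beta'=\beta_p+O(\kappa)$ whose gradients are $\pm\kappa$ times the coordinate vectors. Taking the best of the resulting bounds,

$$
\tfrac1n\mathcal L(\theta)\ge L(\beta_p)-C\kappa^2+\kappa\|\beta-\beta_p\|_\infty+e_\kappa b-o_P(1)(1+\|\beta\|_2+b), \tag{9}
$$

where $e_\kappa\ge-1$ and $e_\kappa\to e(\beta_p)$ as $\kappa\to0$.

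**Step 2: Proof of (a).** Here $e(\beta_p)>0$, so (9) shows that $\mathcal L$ is coercive w.h.p. Since $\frac1n\mathcal L(\beta_p,0)\to L(\beta_p)$ and $\kappa$ is arbitrary, its minimizers satisfy $\beta\to\beta_p$ and $b\to0$. Then (8) with $\beta'=\beta_p$ gives $\|w\|_2\le10\delta+o_P(1)$ for every small $\delta$. Hence the robust risk tends to zero.

**Step 3: Proof of (b).** Let $U=\psi(a_pY)$. Lemma A.1, with $I=[n]$ and $v_i=x\psi(a_pY_i)$ for a fixed $x>0$, gives

$$
\tfrac1n\inf\mathcal L\le\mathbb E\,\ell\big(a_pY+xU-x\sqrt{\mathbb EU^2/\rho}\big)+o_P(1).
$$

The derivative of the expectation at $x=0$ is $\mathbb EU\sqrt{\mathbb EU^2/\rho}-\mathbb EU^2$, which is negative because $\phi(p)<\rho$. So $0\le\frac1n\inf\mathcal L\le L(\beta_p)-c_1$ w.h.p., for some $c_1>0$.

Fix $\kappa$ with $C\kappa^2\le c_1/4$. By (7), any $\theta$ with $\mathrm{AR}(\theta)\le\xi$ has $b\le C\xi\|\beta\|_2$. For small $\xi$, inequality (9) then gives $\frac1n\mathcal L\ge L(\beta_p)-c_1/2>0$ at every positive multiple of $\theta$. Such a $\theta$ neither minimizes $\mathcal L$ nor separates the data.

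**Step 4: Proof of (c).** In Lemma B.1, convexity and the law of large numbers give $\hat a\to a_p$ and $N/n\to\phi(p)$. The first $q-1$ coordinates of $W$ converge to $\iota\Sigma_{j1}\in(-1,1)$. The others are centered with variance $1/(\epsilon^2N)$. By assumption, their absolute maximum is below one w.h.p. ∎

## E Proof of Theorem 4.2

We keep the notation of Appendix D, now with $Y=|Z|$.

**Step 1: Proof of (a).** Take $\beta=\beta^\star$ and apply Lemma A.1 with $v_i=(\tau-Y_i)_+$. The resulting vector has bounded norm, and all its margins are at least $\tau-\sqrt{\tau^3/(3\rho)}-o_P(1)$. Choosing $\tau$ small, we obtain w.h.p. a unit vector whose margins all exceed a positive constant.

Suppose $\theta=\hat\theta_\lambda$ has $\mathrm{AR}(\theta)\le\xi$, and let $a$ be as in (7). The constants below do not depend on $\xi$ or $\lambda$, and the events do not depend on $\lambda$. Since $\|\theta\|_2\ge a/C$, some vector of norm $\|\theta\|_2$ has all margins at least $\gamma_0a$, for a constant $\gamma_0>0$. By (7) and Lemma A.3, w.h.p.

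$$
\frac1n\sum_i(M_i-aY_i)^2\le C\xi^2a^2 . \tag{10}
$$

A constant fraction of the $Y_i$ lie below $\gamma_0/4$. For small $\xi$, (10) shows that a fraction $c_2>0$ of the samples have $M_i\le\gamma_0a/2$. This rules out $\lambda=0$. For $\lambda>0$, optimality gives $c_2\ell(\gamma_0a/2)\le\ell(\gamma_0a)$, and hence $a\le C$.

Stationarity in $\beta$, (10) and the uniform law of large numbers for $a\in[0,C]$ now give

$$
\frac{2\lambda}n\beta=\frac1n\sum_i\psi(M_i)A_i+O(\epsilon)=\mathbb E[Y\psi(aY)]\,\Sigma_0\beta^\star+O(\xi)+o_P(1).
$$

The scalar factor is bounded below on $[0,C]$. The direction of $\beta$ is thus within $O(\xi)$ of that of $\Sigma_0\beta^\star$. By (7), it is also within $O(\xi)$ of that of $\beta^\star$. For small $\xi$ this is impossible, since $\beta^\star$ is not an eigenvector.

**Step 2: Minimum and average margins.** Let $\bar\gamma=\|\mathbb EA\|_2$ and $\beta_0=\mathbb EA/\bar\gamma$, which is the direction of $\Sigma_0\beta^\star$. Let $V=\operatorname{Var}\langle A,\beta_0\rangle$. Apply Lemma A.1 with

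$$
v_i=\tau-\langle A_i,\beta_0\rangle,\qquad\tau=\bar\gamma+\sqrt{\rho V/(1-\rho)} .
$$

This gives a unit vector $\theta^\circ$ with $\|\theta^\circ-(\beta_0,0)\|_2\to0$, all of whose margins are at least

$$
\gamma_1=\tau-\sqrt{((\tau-\bar\gamma)^2+V)/\rho}-o_P(1)=\bar\gamma-\sqrt{V(1-\rho)/\rho}-o_P(1).
$$

For $\rho$ close to one, $\gamma_1>0$ w.h.p. On the other hand, apply (2) to $n^{-1/2}\sum_ig_i$ and use $\epsilon\sqrt n\ge t$. For all $\theta$, this gives

$$
\frac1n\sum_iM_i(\theta)\le\gamma_2\|\theta\|_2,\qquad\gamma_2=\bar\gamma+o_P(1).
$$

**Step 3: Proof of (b).** Every $D\in-\partial\mathcal L(\theta)$ has the form $\sum_iu_i\chi_i$, where $u_i=\psi(M_i(\theta))$ and $\chi_i$ is a supergradient of $M_i$ at $\theta$. Each $M_i$ is concave and positively homogeneous, so $\langle\chi_i,\theta\rangle=M_i(\theta)$ and $\langle\chi_i,\theta^\circ\rangle\ge M_i(\theta^\circ)$. The weights decrease with the margins. Chebyshev's sum inequality and Step 2 therefore give

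$$
\langle D,\theta^\circ\rangle\ge\gamma_1\|u\|_1,\qquad\langle D,\theta\rangle\le\gamma_2\|u\|_1\|\theta\|_2 . \tag{11}
$$

Let $\Delta(\theta)=\gamma_2\langle\theta,\theta^\circ\rangle-\gamma_1\|\theta\|_2$. We check that $\Delta\ge0$ on $\mathcal P$.

- Along the flow $\dot\theta=D-2\lambda\theta$, the first bound in (11) keeps $\theta$ nonzero at positive times. The two bounds give $\dot\Delta\ge-2\lambda\Delta$ almost everywhere, and $\Delta$ starts at zero.
- For a ridge estimator, apply (11) with $D=2\lambda\theta$.
- For the interpolator, the KKT conditions give $\theta=\sum_iu_i\chi_i$, with $u\ge0$ supported on the samples of smallest margin. So (11) holds with $D=\theta$.

Every $\theta\in\mathcal P$ thus has cosine at least $\gamma_1/\gamma_2$ with $\theta^\circ$. This ratio converges to $1-\sqrt{V(1-\rho)/\rho}/\bar\gamma$, which tends to one as $\rho\to1$. The condition number of $\Sigma$ is fixed, so $\mathrm{SR}$ is Lipschitz on the unit sphere, uniformly in $d$. This proves (b). ∎
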